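# How Far Can Deep Linear Networks Leave the Span?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected linear network with one or two layers, trained by gradient descent, needs $\Omega(d)$ examples to learn which of $d$ Hadamard features is the label, however it is initialized. Warmuth, Kotłowski and Amid (2021) proved the two-layer case and left deeper networks open. We determine the sample complexity of gradient flow at every fixed depth $N\ge3$, for arbitrary widths. If the initial weight matrices have spectral norm at most $B\ge1$ and the initial training predictions are bounded, the best initialization needs

$$\Theta\big(d/B^{2N}+\log d\big)$$

examples. Without any condition on the initial predictions, every initialization of constant norm still needs $\Omega(d)$ examples. The lower bounds assume neither rotation invariance nor balancedness, and they also hold for random sign features. They follow from an inequality that limits how far training can move a predictor out of the span of the data. An explicit initialization shows that the inequality is sharp.

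## 1. Introduction

Warmuth and Vishwanathan (2005) studied a very simple problem on which gradient descent does badly. The inputs are the rows of a $d\times d$ Hadamard matrix, and the label is one of the $d$ features. About $\log d$ examples identify the feature, but a linear neuron needs $\Omega(d)$. Its updates lie in the span of the training inputs, and every unseen input is orthogonal to that span.

Deep networks can leave the span, so it is natural to ask whether they do better. Warmuth et al. (2021) proved that they do not in two cases. The first covers any network whose fully connected input layer is initialized from a rotation invariant distribution. The second covers *arbitrary* initializations, but only for linear networks with at most two layers. It relies on a rank bound which, as they point out, does not readily extend to three layers. This leaves open whether a deeper network with structured or pretrained weights can learn a single feature from few examples.

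We answer this question for linear networks of any fixed depth $N$. The answer depends on the largest spectral norm $B$ of an initial layer.

**1) We prove lower bounds for arbitrary initializations at every depth.** Constant $B$ forces $\Omega(d)$ examples. If the initial training predictions are bounded, $\Omega(d/B^{2N})$ examples are needed for every $B\ge 1$.

**2) We show that the second bound is attained for every $N\ge3$**, down to the information-theoretic limit of order $\log d$. Large weights therefore reduce the sample complexity from the third layer onwards, although they cannot do so with two layers.

## 2. Related Work

Lower bounds based on the span go back to Kivinen et al. (1997). Warmuth and Vishwanathan (2005) introduced the rank method, and Dereziński and Warmuth (2014) conjectured that the hardness extends to neural networks. The closest work is Warmuth et al. (2021). For any initialization, they show that the predictors learned for the $d$ targets from $n$ examples have rank at most $n+1$ with one linear layer and $2n+1$ with two. The average risk is therefore at least $1-(2n+1)/d$. Bounds based on rotation invariance (Ng, 2004; Warmuth et al., 2021, 2024) allow nonlinear networks, but do not apply to a general fixed initialization.

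On the positive side, sparsely connected networks learn sparse targets efficiently (Amid and Warmuth, 2020). Nonlinear networks with a designed architecture and initialization can emulate general learning algorithms (Abbe and Sandon, 2020).

A second line of work describes what deep linear networks converge to. Phuong and Lampert (2019) show that a small balanced initialization leads approximately to the projection of the target onto the data span. We use their splitting of the predictor into a part in the span and a part orthogonal to it. We also use their observation that a flow converges once its loss is below that of the zero predictor. Yun et al. (2021) treat vanishing initializations, Shachaf et al. (2021) balanced pretrained ones, and Min et al. (2023) give convergence rates under imbalance.

Our proofs use the conservation law of Arora et al. (2018) and Du et al. (2018). Bah et al. (2022) deduce from it that trajectories are bounded, and our Lemma 1 is a width-free bound of that kind. Lemma 2 is a weighted form of the classical Łojasiewicz length argument. Li et al. (2021) analyze limits of trajectories that leave a saddle along its leading direction. We use a limit of that type, with a direction that is selected by the labels.

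## 3. Background: Learning a Single Feature

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ have linearly independent columns and smallest singular value $\sigma$. Write $P$ for the orthogonal projection onto their span, and $Q=I-P$. A target $w_*$ provides labels $y=X^\top w_*$.

The network computes $x\mapsto w^\top x$, where $w^\top=W_N\cdots W_1$. The hidden widths are arbitrary. All weights $\theta=(W_1,\dots,W_N)$ follow the gradient flow $\dot\theta=-\nabla L$ of

$$L=\tfrac12\|r\|^2,\qquad r=y-X^\top w .$$

Appendix D treats finite step sizes. For matrices, $\|\cdot\|$ is the spectral norm. For vectors, including $\theta$, it is the Euclidean norm. An initialization has *scale at most* $B$ if $\|W_l(0)\|\le B$ for all $l$. Constants $c_N,C_N>0$ depend only on $N$ and may change between occurrences.

**The dynamics.** Put $g=Xr$, $b_N=1$, $b_{l-1}=W_l^\top b_l$ and $u=b_1$. Then $w=W_1^\top u$ and

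$$\dot W_l=b_l\,(W_{l-1}\cdots W_1g)^\top,\qquad\text{in particular}\quad \dot W_1=ug^\top. \tag{1}$$

Since $Qg=0$, the matrix $W_1Q$ never changes, so

$$Qw(t)=QW_1(0)^\top u(t). \tag{2}$$

With $A=W_1P$, the tuple $(V_1,\dots,V_N)=(A,W_2,\dots,W_N)$ is itself a gradient flow of $L$. We call it the *visible network*. Its predictor is $Pw$. By (1), the matrices

$$V_{l+1}^\top V_{l+1}-V_lV_l^\top \tag{3}$$

are constant in time.

**The task.** The target is one of the standard basis vectors $e_1,\dots,e_d$. The test input is a uniformly random Hadamard row or sign vector. In both cases the expected squared error is $\|w-w_*\|^2$. If $w^{(i)}(t)$ is the predictor trained on target $e_i$, the *average risk* is

$$\mathcal R(t)=\frac1d\sum_{i=1}^d\|w^{(i)}(t)-e_i\|^2,$$

and $\mathcal R(\infty)$ denotes its lower limit. As in the rank bounds of Warmuth et al. (2021), the training inputs are fixed. The initialization may depend on them, but it is the same for all targets.

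We call $X$ *regular* if its entries are $\pm1$ and its singular values lie in $[\sqrt d/2,\,2\sqrt d]$. Any set of distinct Hadamard rows is regular. For an absolute constant $c>0$ and $n\le cd$, a matrix of independent random signs is regular with probability at least $1-2e^{-cd}$ (Vershynin, 2012, Theorem 5.39).

## 4. Sample Complexity of Deep Linear Networks

Section 4.1 bounds the movement of the predictor outside the span. Section 4.2 derives the lower bounds and states the matching upper bound, which is proved in Section 4.3.

### 4.1 How Far Does the Predictor Move?

**Theorem 1 (Movement outside the span).** *Let $N\ge2$ and let the initialization have scale at most $B$. Put*

$$\Delta=\|r(0)\|/\sigma,\qquad R^2=2(N-1)B^2+(B^N+2\Delta)^{2/N}.$$

*Then all layers of the visible network have norm at most $R$ at all times, and for $0\le s\le t$,*

$$\|Qw(t)-Qw(s)\|^2\le B^2\|u(t)-u(s)\|^2\le 4\sqrt N\,B^2R^{N-2}\,\frac{\|r(s)\|}{\sigma}. \tag{4}$$

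*In particular, if $\Delta\le B^N$, then $\|Qw(t)-Qw(0)\|^2\le C_NB^N\Delta$.*

For orthogonal inputs of equal length, $\Delta=\|P(w_*-w(0))\|$ is the distance that the predictor has to travel inside the span. The theorem bounds the movement outside the span by a multiple of the geometric mean of $\Delta$ and $B^N$. The bound does not depend on the widths or on the training time.

The proof uses two lemmas. The first is algebraic and is proved in Appendix A.

**Lemma 1.** *Let $V_N$ be a row vector and let all matrices (3) have norm at most $D$. Then for every $l$,*

$$\|V_l\|^2\le2(N-1)D+\|V_N\cdots V_1\|^{2/N}.$$

**Lemma 2.** *Along the flow, $\frac{d}{dt}\|r\|\le-\sigma^2\|u\|^2\|r\|$, and*

$$\int_s^t\|u\|\,\|\dot\theta\|\le\|r(s)\|/\sigma.$$

*Proof.* If $r=0$, the flow is stationary. Otherwise $-\|r\|\frac d{dt}\|r\|=\|\dot\theta\|^2$, and (1) gives $\|\dot\theta\|\ge\|u\|\|g\|\ge\sigma\|u\|\|r\|$. Applying this inequality to both factors of $\|\dot\theta\|^2$ gives the first claim. Applying it to one factor gives $-\frac d{dt}\|r\|\ge\sigma\|u\|\|\dot\theta\|$, which integrates to the second. ∎

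*Proof of Theorem 1.* At time zero, each matrix (3) is a difference of two positive semidefinite matrices of norm at most $B^2$. Its norm is therefore at most $B^2$. Since $\|r\|$ does not increase,

$$\|Pw(t)\|\le\|Pw(0)\|+\|r(t)-r(0)\|/\sigma\le B^N+2\Delta .$$

Lemma 1 bounds the visible layers by $R$. In particular, the flow exists for all $t\ge0$. The product rule gives $\|\dot u\|\le\sqrt N R^{N-2}\|\dot\theta\|$.

The vector $u$ may come close to zero, so Lemma 2 does not directly bound the length of its path. It does bound the length of the path of $\varphi(u)=\|u\|u$, because $\|D\varphi(u)\|\le2\|u\|$. Moreover,

$$\langle\varphi(u)-\varphi(u'),u-u'\rangle=\frac{\|u\|+\|u'\|}2\Big(\|u-u'\|^2+(\|u\|-\|u'\|)^2\Big)\ge\frac12\|u-u'\|^3 .$$

Consequently,

$$\|u(t)-u(s)\|^2\le2\|\varphi(u(t))-\varphi(u(s))\|\le4\int_s^t\|u\|\|\dot u\|\le4\sqrt NR^{N-2}\frac{\|r(s)\|}\sigma .$$

Together with (2), this proves (4). If $\Delta\le B^N$, then $R^2\le(2N+1)B^2$, which gives the last claim. ∎

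### 4.2 How Many Examples Does the Network Need?

**Theorem 2 (Lower bounds).** *Let $N\ge2$, $B\ge1$, and let $X$ be regular. Take any initialization of scale at most $B$, and let $E^2=\|X^\top w(0)\|^2/n$ be its mean squared training prediction. If $\mathcal R(t)\le1/4$ for some $t\in[0,\infty]$, then both*

$$\text{(a)}\quad n\ge\frac{c_N\,d}{(1+E)^2B^{2N}}\qquad\text{and}\qquad\text{(b)}\quad n\ge d\,\exp(-C_NB^{2N}).$$

Part (b) gives a linear lower bound for every initialization of constant scale. It is needed because $E$ can be of order $\sqrt{d/n}$ even when $B=1$.

*Proof.* For any vector $z$, expanding the square and minimizing over $z$ gives

$$\frac1d\sum_i\|Q(e_i-z)\|^2\ge\frac{\operatorname{tr}Q-\|Q\mathbf 1\|^2/d}{d}\ge1-\frac{n+1}d .$$

Suppose that $n\le d/8$ and that some $z$, independent of $i$, satisfies

$$\|Q(w^{(i)}(t)-z)\|\le1/3\quad\text{for all }i. \tag{5}$$

The triangle inequality then gives $\sqrt{\mathcal R(t)}\ge\sqrt3/2-1/3>1/2$. It therefore suffices to prove (5) at every finite time whenever (a) or (b) fails.

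We have $\|y\|=\sqrt n$, so $\Delta\le2(1+E)\sqrt{n/d}$. If (a) fails, then $B^N\Delta\le2\sqrt{c_N}$. For small $c_N$, Theorem 1 gives (5) with $z=w(0)$.

For (b), we take $z$ to be the predictor trained for time $t$ on all-zero labels. The two flows stay close until their residuals are small, and Theorem 1 controls them afterwards. Appendix B gives the estimates. ∎

The next theorem shows that the movement allowed by Theorem 1 can be achieved, in a different direction for each of arbitrarily many targets.

**Theorem 3 (Matching initialization).** *Let $N\ge3$ and $B,\epsilon>0$. Let $z_1,\dots,z_M\in\mathbb R^d$ have nonzero, pairwise non-parallel projections $p_i=Pz_i$. Suppose that the matrix with rows $(Qz_i)^\top/\sqrt{\|p_i\|}$ has norm at most $B^{N/2}$.*

*Then there is one initialization, of width at most $M+1$ and scale at most $B$, with $X^\top w(0)=0$, from which the flow for each target $z_i$ converges to a predictor within distance $\epsilon$ of $z_i$.*

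Before proving it, we apply the two theorems to two input distributions.

**The Hadamard case.** Fix a Hadamard matrix of order $d\ge4$. Let $n^*(N,B)$ be the least $n$ for which some $n$ rows and some initialization with scale at most $B$ and $E\le1$ achieve $\mathcal R(\infty)\le1/4$.

**Corollary 1.** *For all $N\ge3$ and $B\ge1$,*

$$\max\Big\{\frac{c_Nd}{B^{2N}},\ \log_2\frac{3d}4\Big\}\le n^*(N,B)\le\max\Big\{\Big\lceil\frac d{B^{2N}}\Big\rceil,\ \lceil2\log_2d\rceil\Big\}.$$

*The upper bound holds with any positive risk in place of $1/4$.*

*Proof.* The first lower bound is Theorem 2(a). For the second, there are at most $2^n$ label vectors. At any time the predictors therefore lie in a subspace of dimension at most $2^n$, which forces $\mathcal R\ge1-2^n/d$.

For the upper bound, choose $n$ distinct rows at random. Two given features are equal or opposite on these rows with probability at most $2^{1-n}$. Since $d(d-1)2^{-n}<1$, some choice avoids this for all pairs. The vectors $Pe_i$ are then pairwise non-parallel. They have norm $\sqrt{n/d}\ge B^{-N}$, and $\|Q\|\le1$, so Theorem 3 applies. ∎

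**The random sign case.** The same trade-off holds without exact orthogonality.

**Corollary 2.** *Let $N\ge3$, $B\ge1$, $n\le cd$, and let $X$ have independent random sign entries. With probability at least $1-2e^{-cd}-d^22^{-n}$, the following hold for initializations of scale at most $B$ with $E\le1$. Average risk $1/4$ requires $n\ge c_Nd/B^{2N}$, and arbitrarily small risk is attainable if $n\ge4d/B^{2N}$.*

*Proof.* With this probability, $X$ is regular and no two features are equal or opposite on the sample. Also $\|Pe_i\|\ge\|X^\top e_i\|/\|X\|\ge\frac12\sqrt{n/d}$. Apply Theorems 2(a) and 3. ∎

If the initialization is independent of the random inputs, a polynomial lower bound holds without any assumption on $E$. Given the initialization, $E^2$ has expectation $\|w(0)\|^2\le B^{2N}$. Thus $E\le10B^N$ with probability at least $0.99$. On this event and for regular $X$, Theorem 2(a) requires $n\ge c_Nd/B^{4N}$.

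### 4.3 Proof of Theorem 3

We start near a saddle point that has one unstable direction for each target. The labels slightly change the growth rates of these directions, and we arrange that the correct one escapes first. The following lemma, proved in Appendix C, lets us read off the outcome from the linearized flow.

**Lemma 3 (Escape from a saddle).** *Let $\mu>0$. Let $\theta_k^*\to\theta^*$ be critical points of $L$ such that $H_k=-\nabla^2L(\theta_k^*)$ has norm at most $5\mu/4$. Let $\theta_k(t)$, $t\ge-T_k$, be gradient flows with $T_k\to\infty$, and put*

$$\ell_k(t)=e^{(t+T_k)H_k}\big(\theta_k(-T_k)-\theta_k^*\big).$$

*Suppose that $\|\ell_k(t)\|\le Ce^{3\mu t/4}$ on $[-T_k,0]$, and that $\ell_k(t)\to\ell(t)$ for each $t\le0$. Then exactly one gradient flow satisfies*

$$\theta(t)=\theta^*+\ell(t)+O(e^{3\mu t/2})\quad\text{as }t\to-\infty,$$

*and $\theta_k(t)\to\theta(t)$ for every $t$.*

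**Step 1: the initialization.** The vectors $g_i=XX^\top z_i=XX^\top p_i$ are nonzero and pairwise non-parallel. Write $\hat g_i=g_i/\|g_i\|$. Choose a unit vector $h$ in the data span that is orthogonal to none of the vectors $\hat g_i\pm\hat g_j$, $i\ne j$. For $0<\xi\le1/4$, define

$$\chi_j=\xi^2\langle h,\hat g_j\rangle^2,\qquad\tau_j=e^{-\chi_j/2}.$$

The numbers $\chi_j$ are distinct. Define $\alpha_j,\beta_j>0$ by

$$\alpha_j^2(B^2+\alpha_j^2)^{(N-2)/2}=\|p_j\|,\qquad\beta_j=\alpha_j(B^2+\alpha_j^2)^{(N-2)/2}.$$

Then $\beta_j^2\ge\|p_j\|B^{N-2}$.

The first hidden layer has units $0,\dots,M$, and the other hidden layers have units $1,\dots,M$. For a large number $K$, set:

- row $0$ of $W_1(0)$ to $\xi Bh^\top$, and row $j\ge1$ to $(Qz_j)^\top/\beta_j$;
- $W_2(0)=\big[\,0\ \big|\ B\operatorname{diag}(\sqrt{1-\chi_j})\,\big]$;
- $W_l(0)=BI$ for $3\le l\le N-1$;
- entry $j$ of $W_N(0)$ to $2e^{-K\tau_j}$.

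Rows $1,\dots,M$ of $W_1(0)$ form a matrix of norm at most $B^{N/2}/B^{(N-2)/2}=B$, and row $0$ is orthogonal to them. The scale is therefore at most $B$ for large $K$. Only row $0$ of $A(0)$ is nonzero, so $W_2(0)A(0)=0$ and $X^\top w(0)=0$.

Since $1+x<e^x$ for $x\ne0$, the numbers

$$\gamma_{ij}=\tau_j-\tau_i\sqrt{1+\chi_i-\chi_j}$$

are positive for $i\ne j$, while $\gamma_{ii}=0$. Choose $\xi_k\to0$, and then $K_k\to\infty$ so fast that $K_k\gamma_{ij}\to\infty$ for all $i\ne j$. We show that the $k$-th initialization works for large $k$. As there are finitely many targets, we may fix one target $z_i$. Steps 2 and 3 take place in the visible network.

**Step 2: the linearized flow.** Let $\theta^\xi$ be the initial point with its last layer replaced by zero. Both $W_N$ and $W_2A$ vanish there, so the predictor vanishes to second order and $\theta^\xi$ is critical.

In a displacement $\zeta$ from $\theta^\xi$, denote entry $j$ of the last layer by $v_j$, entry $(j,0)$ of the second layer by $c_j$, and row $j$ of the first layer by $a_j^\top$. Then

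$$L(\theta^\xi+\zeta)=\tfrac12\|y\|^2-B^{N-2}\sum_{j=1}^Mv_j\Big(\xi\langle h,g_i\rangle c_j+\sqrt{1-\chi_j}\,\langle a_j,g_i\rangle\Big)+O(\|\zeta\|^3).$$

Hence the negative Hessian is $\sum_j\mu_j(\psi_j{\psi'_j}^\top+\psi'_j\psi_j^\top)$. Here $\psi_j$ is the coordinate vector of $v_j$, $\psi_j'$ is a unit vector in the coordinates $(c_j,a_j)$, and

$$\mu_j=\mu\sqrt{1+\chi_i-\chi_j},\qquad\mu=B^{N-2}\|g_i\|.$$

These $2M$ vectors are orthonormal, and $\mu_j\in[3\mu/4,5\mu/4]$.

Shift time so that training starts at $-T$, where $T=K\tau_i/\mu$. The linearized displacement is

$$\ell_k(t)=\sum_j2e^{-K\tau_j}\Big(\cosh\big(\mu_j(t+T)\big)\psi_j+\sinh\big(\mu_j(t+T)\big)\psi_j'\Big).$$

Term $j$ has norm at most $2e^{-K\gamma_{ij}}e^{\mu_jt}$. Thus $\|\ell_k(t)\|\le2Me^{3\mu t/4}$ on $[-T,0]$, and the terms with $j\ne i$ vanish as $k\to\infty$. Therefore

$$\ell_k(t)\to\ell(t)=e^{\mu t}(\psi_i+\psi'),$$

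where $\psi'$ is the displacement $a_i=\hat g_i$. By Lemma 3, the shifted flows converge to a trajectory $\theta(t)$ that leaves the point $\theta^0$ given by $\xi=0$.

**Step 3: the limiting trajectory.** Let $1_i$ denote the coordinate vector of hidden unit $i$. Consider the affine space in which $A=1_ia^\top$, $W_N=v1_i^\top$, and the middle layers differ from those of $\theta^0$ only in their $(i,i)$ entries $\omega_l$. In this space all hidden forward and backward vectors are multiples of $1_i$. By (1), the space is invariant under the flow.

The flows started at $\theta^0+2e^{-\mu k}\psi_i$ at time $-k$ lie in this space. They also satisfy the hypotheses of Lemma 3 with the same $\ell$. By uniqueness, $\theta(t)$ lies in the space too.

Taking traces in (3) and letting $t\to-\infty$ gives

$$\|a\|^2=\omega_l^2-B^2=v^2.$$

By continuity, $\omega_l=\sqrt{B^2+v^2}$. We have $v>0$ for very negative $t$. It cannot vanish later, since the trajectory would then be at the stationary point $\theta^0$. Thus $v>0$ throughout, and

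$$u=v(B^2+v^2)^{(N-2)/2}\,1_i,\qquad\|Pw\|=v^2(B^2+v^2)^{(N-2)/2}.$$

The trajectory is not constant, so its loss at time $0$ is strictly below $\frac12\|y\|^2$. For $t\ge0$, this keeps $\|Pw\|$, and hence $v$ and $\|u\|$, bounded away from zero. Lemma 2 gives $r\to0$. Therefore $Pw\to p_i$, $v\to\alpha_i$ and $u\to\beta_i1_i$.

**Step 4: the end of training.** Let $0<\delta\le\min\{\beta_i/2,\epsilon/B\}$. All the actual flows start with scale at most $B$ and residual $y$, so (4) holds for them with the same $R$.

Choose $s$ so large that the limiting trajectory has $\|u(s)-\beta_i1_i\|<\delta/2$ and $4\sqrt NR^{N-2}\|r(s)\|/\sigma<\delta^2/4$. For large $k$, the $k$-th shifted flow satisfies the same two inequalities. By (4),

$$\|u_k(t)-\beta_i1_i\|\le\delta\quad\text{for all }t\ge s.$$

In particular, $\|u_k\|\ge\beta_i/2$ from time $s$ onwards. By Lemma 2, the flow has finite length and converges to zero residual. Its limit has $Pw=p_i$. Finally, $QW_1(0)^\top\beta_i1_i=Qz_i$, so (2) gives $\|Qw-Qz_i\|\le B\delta\le\epsilon$. ∎

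## 5. Why Do Scale and Depth Matter?

The proofs isolate three effects.

**The first layer uses up the residual.** A prediction outside the span requires a nonzero backward vector $u$. The same vector lets the first layer fit the training labels inside the span. The upper layers therefore have little time to change $u$ before the residual is gone.

**Large weights amplify a small change.** In Theorem 3, the last layer grows to about $\sqrt{\|p_i\|/B^{N-2}}$ before the labels are fitted. The other layers amplify this by up to $B^{N-1}$. The resulting movement is $\sqrt{B^N\|p_i\|}$, as in Theorem 1. For Hadamard inputs, $\|p_i\|=\sqrt{n/d}$, so it reaches the length of the target at $n=d/B^{2N}$.

**A third layer lets the labels choose.** At our saddle, the squared growth rate of each unit is a sum of two terms. One comes from training the first layer and depends on the unit. The other comes from training the second layer and depends on the direction of the labels. The ratios of the growth rates therefore vary with the labels, which lets one initialization select a different unit for each target.

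## 6. Conclusion

We have extended the linear lower bound for learning a single feature to linear networks of any fixed depth with any initialization of constant scale. For bounded initial predictions, we have shown that the sample complexity is $\Theta(d/B^{2N}+\log d)$ from three layers onwards.

Some questions remain. The constant in Theorem 2(a) is $N^{-O(N)}$, so the bounds match only at fixed depth. The matching initialization uses the training inputs and very small last-layer weights. We have not determined the optimal dependence on $B$ when the initialization must be independent of the inputs, when its precision is limited, or when its predictions may be large.

## References

- Abbe, E. and Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Amid, E. and Warmuth, M. K. Winnowing with gradient descent. COLT, 2020.
- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
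- Bah, B., Rauhut, H., Terstiege, U., and Westdickenberg, M. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. Information and Inference, 2022.
- Dereziński, M. and Warmuth, M. K. The limits of squared Euclidean distance regularization. NIPS, 2014.
- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Kivinen, J., Warmuth, M. K., and Auer, P. The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. Artificial Intelligence, 1997.
- Li, Z., Luo, Y., and Lyu, K. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.
- Min, H., Vidal, R., and Mallada, E. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.
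- Ng, A. Y. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- Phuong, M. and Lampert, C. H. Towards understanding knowledge distillation. ICML, 2019.
- Shachaf, G., Brutzkus, A., and Globerson, A. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- Warmuth, M. K., Kotłowski, W., and Amid, E. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. ALT, 2021. arXiv:2010.08625.
- Warmuth, M. K., Kotłowski, W., Jones, M., and Amid, E. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
- Warmuth, M. K. and Vishwanathan, S. V. N. Leaving the span. COLT, 2005.
- Yun, C., Krishnan, S., and Mobahi, H. A unifying view on implicit bias in training linear neural networks. ICLR, 2021.

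# Supplementary Material

## A. Proof of Lemma 1

Let $s=\|V_N\|$. The hypothesis gives $\|V_l\|^2\le\|V_{l+1}\|^2+D$, so $\|V_l\|^2\le s^2+(N-1)D$. If $s^2\le(N-1)D$, we are done. Assume otherwise.

Put $b_N=1$, $b_{l-1}=V_l^\top b_l$ and $\kappa_l=\|b_{l-1}\|/\|b_l\|$. We show by downward induction that $\kappa_l^2\ge s^2-(N-l)D>0$, which also shows that these ratios are defined. We have $\kappa_N=s$.

For $l<N$, the identity $b_{l+1}^\top V_{l+1}b_l=\|b_l\|^2$ and the Cauchy–Schwarz inequality give $\|V_{l+1}b_l\|\ge\kappa_{l+1}\|b_l\|$. Hence

$$\|b_{l-1}\|^2=b_l^\top V_lV_l^\top b_l\ge\|V_{l+1}b_l\|^2-D\|b_l\|^2\ge(\kappa_{l+1}^2-D)\|b_l\|^2,$$

which completes the induction. Multiplying the ratios gives

$$\|V_N\cdots V_1\|^2=\prod_l\kappa_l^2\ge\big(s^2-(N-1)D\big)^N.$$

Solving for $s^2$ and substituting into the first bound proves the lemma. ∎

## B. Proof of Theorem 2(b)

Put $\rho=\sqrt{n/d}$ and suppose that $\rho^2<\exp(-C_NB^{2N})$ for a sufficiently large $C_N$. Divide $X$ and $y$ by $2\sqrt d$, which only rescales time. Now $\|X\|\le1$, $\sigma\ge1/4$ and $\|y\|\le\rho$.

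Let $\theta$ be the visible flow for target $e_i$, and $\bar\theta$ the visible flow for target $0$, from the same initialization. Both have $\Delta\le8B^N$. Theorem 1 therefore holds for both with $R=\sqrt{2N+15}\,B$.

**Decay of the residuals.** Write $f(\theta)=X^\top w$, so that $\|f\|\le R\|u\|$. While $\|r\|\ge2\rho$, we have $\|f\|\ge\|r\|/2$, and Lemma 2 gives $\frac d{dt}\|r\|\le-\|r\|^3/(64R^2)$. Since $\|r\|$ does not increase, both flows satisfy

$$\|r(t)\|\le\max\{2\rho,\ 6R/\sqrt t\}.$$

Define $s$ by $16\sqrt NB^2R^{N-2}s=1/81$, so that $s=c_NB^{-N}$, and put $T=(6R/s)^2$. Our assumption gives $2\rho\le s$. Thus both residuals are at most $6R/\sqrt t$ on $(0,T]$, and at most $s$ at time $T$.

**Before time $T$.** Let $\delta=\theta-\bar\theta$ and $F=f(\theta)-f(\bar\theta)$. On the convex set where all layers have norm at most $R$, we have $\|D^2f[\delta,\delta]\|\le NR^{N-2}\|\delta\|^2$. Hence $Df(\theta)\delta$ and $Df(\bar\theta)\delta$ are both within $\frac N2R^{N-2}\|\delta\|^2$ of $F$. Using $\dot\theta=Df(\theta)^\top r$ and $r-\bar r=y-F$, we obtain

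$$\begin{aligned}\frac d{dt}\|\delta\|^2&\le2\langle F,y-F\rangle+NR^{N-2}(\|r\|+\|\bar r\|)\|\delta\|^2\\&\le\rho^2+\frac{12NR^{N-1}}{\sqrt t}\|\delta\|^2 .\end{aligned}$$

Since $\delta(0)=0$, Grönwall's inequality gives $\|\delta(t)\|^2\le\rho^2T\exp(144NR^N/s)$ for $t\le T$. By (2),

$$\|Q(w-\bar w)\|\le B\sqrt NR^{N-2}\|\delta\|\le6\sqrt N\,\rho\,\frac{R^N}s\exp\Big(\frac{72NR^N}s\Big).$$

The ratio $R^N/s$ equals $B^{2N}$ times a constant depending only on $N$. For large $C_N$, the right side is therefore at most $1/9$.

**After time $T$.** By (4) and the choice of $s$, each of $Qw$ and $Q\bar w$ stays within $1/9$ of its value at time $T$. So (5) holds at every time, with $z=\bar w(t)$. ∎

## C. Proof of Lemma 3

Put $\zeta_k=\theta_k-\theta_k^*$. There is a constant $C_1$, independent of $k$, such that $\|\dot\zeta_k-H_k\zeta_k\|\le C_1\|\zeta_k\|^2$ whenever $\|\zeta_k\|\le1$. As long as $\|\zeta_k(s)\|\le2Ce^{3\mu s/4}\le1$ on $[-T_k,t]$, variation of constants gives

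$$\|\zeta_k(t)-\ell_k(t)\|\le\int_{-\infty}^te^{5\mu(t-s)/4}\,4C_1C^2e^{3\mu s/2}\,ds=\frac{16C_1C^2}\mu e^{3\mu t/2}. \tag{6}$$

Choose $t_0\le0$, independent of $k$, such that for $t\le t_0$ the right side is less than $Ce^{3\mu t/4}$, and $2Ce^{3\mu t/4}\le1$. The assumed bound on $\zeta_k$ then cannot fail for a first time, so (6) holds throughout $[-T_k,t_0]$.

By the Arzelà–Ascoli theorem, every subsequence of $\theta_k$ has a further subsequence that converges locally uniformly on $(-\infty,t_0]$. The limit is a gradient flow, and by (6) it has the stated asymptotics.

It remains to prove uniqueness. In a small ball around $\theta^*$, the Hessian has norm at most $11\mu/8$. Two flows with the stated asymptotics lie in this ball up to some time $t_1$. For every $s<t_1$, their distance at time $t_1$ is therefore at most $e^{11\mu(t_1-s)/8}\,O(e^{3\mu s/2})$. This tends to zero as $s\to-\infty$, so the flows coincide.

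The whole sequence thus converges for $t\le t_0$. Continuous dependence on initial conditions extends the convergence to all later times. ∎

## D. Finite Step Sizes

Consider gradient descent $\theta_{m+1}=\theta_m+\delta_m$, where $\delta_m=-\eta\nabla L(\theta_m)$.

**Proposition.** *In the setting of Theorem 1, put $S=(B^N+\Delta)^{1/N}$. If $\eta\le c_N/(\|X\|^2S^{2N-2})$, then for all $j\le k$,*

$$\|Qw_k-Qw_j\|^2\le B^2\|u_k-u_j\|^2\le C_NB^2S^{N-2}\|r_j\|/\sigma .$$

*Proof.* Equation (2) still holds. We show by induction that the visible layers have norm at most $R'=2\sqrt N S$.

Note that $\|y\|\le\|X\|S^N$. Where all layers have norm at most $2R'$, the gradient of $L$ is therefore bounded by $C_N\|X\|^2S^{2N-1}$ and its Hessian by $C_N\|X\|^2S^{2N-2}$. For small $c_N$, a step from layers of norm at most $R'$ stays in this convex set and satisfies

$$\|\delta_m\|^2\le\eta\big(\|r_m\|^2-\|r_{m+1}\|^2\big). \tag{7}$$

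The first-order change in each matrix (3) cancels, so the step changes it by at most $\|\delta_m\|^2$. By (7), the total change up to and including this step is at most $\eta\sigma^2\Delta^2\le S^2$. Lemma 1, with $D=2S^2$ and $\|Pw\|\le2S^N$, closes the induction.

Next, combine (7) with $\|\delta_m\|\ge\eta\sigma\|u_m\|\|r_m\|$ and sum. This gives

$$\sum_{m\ge j}\|u_m\|\|\delta_m\|\le\frac{2\|r_j\|}\sigma,\qquad\sum_{m\ge j}\|\delta_m\|^2\le\eta\|r_j\|^2\le S^{2-N}\frac{\|r_j\|}\sigma .$$

We also have $\|u_{m+1}-u_m\|\le C_NS^{N-2}\|\delta_m\|$ and

$$\|\varphi(u_{m+1})-\varphi(u_m)\|\le2\big(\|u_m\|+\|u_{m+1}-u_m\|\big)\|u_{m+1}-u_m\|.$$

Summing over $m$ and using $\|u_k-u_j\|^2\le2\|\varphi(u_k)-\varphi(u_j)\|$ proves the claim. ∎

Theorem 2(a) therefore holds for gradient descent with $\eta\le c_N/(dB^{2N-2})$, by the same proof.

Theorem 3 also holds for all sufficiently small $\eta$. After fixing the initialization and the time $s$ in Step 4, convergence of Euler's method preserves the two strict inequalities at time $s$, with the constant of the proposition in place of that of (4). The proposition then keeps $u_m$ within $\delta$ of $\beta_i1_i$. The first sum above shows that the iterates converge, and (7) shows that the residual tends to zero.
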